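# Short proof of the error bound for prior-preconditioned conjugate gradient in Bayesian sparse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs samplers for Bayesian sparse regression spend most of their time drawing high-dimensional Gaussian vectors. Nishimura and Suchard obtain each draw by the conjugate gradient (CG) method, preconditioned with the prior precision. Their main theorem bounds the CG error in terms of the decay of the prior scales. Its proof passes through seven auxiliary statements and imports Poincaré's separation theorem, Ostrowski's theorem, and the Chebyshev estimate on an interval. In this article, we prove the same bound, with the same constants, without invoking any of these results. One test vector locates the spectrum. One binomial expansion then gives a polynomial from which the rate and the constant can be read off. Beyond the defining property of CG, the only theorem required is that a symmetric matrix has an orthonormal eigenbasis. We also correct an index in the accompanying eigenvalue bound.

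*Keywords:* Conjugate gradient, eigenvalue inequality, preconditioning, shrinkage prior

## 1 Introduction

Consider a regression with an $n\times p$ design matrix $X$ and coefficients $\beta$, most of which are believed to be negligible. A global-local shrinkage prior expresses this belief by making the coefficients conditionally independent centered Gaussians with standard deviations $\tau\lambda_1,\dots,\tau\lambda_p>0$. Suppose the likelihood is Gaussian given observation weights $\omega_1,\dots,\omega_n>0$. Each Gibbs update of $\beta$ is then a Gaussian draw with precision

$$
\Phi=X^\top\Omega X+\tau^{-2}\Lambda^{-2},\qquad \Omega=\operatorname{diag}(\omega),\quad \Lambda=\operatorname{diag}(\lambda). \tag{1.1}
$$

Nishimura & Suchard (2023) produce this draw by solving $\Phi\beta=b$ for a suitable random $b$. They use CG (Hestenes & Stiefel 1952) with the preconditioner $\tau^{-2}\Lambda^{-2}$. Their Theorem 2.6 shows that, after a delay of $m$ iterations, the error decays at a rate unaffected by the $m$ largest prior scales. It rests on their Theorem 2.5, which bounds the eigenvalues of the preconditioned matrix.

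Their analysis builds on a long line of work. The Chebyshev bound for CG appears in Daniel (1967). Axelsson (1976), Jennings (1977), and Axelsson & Lindskog (1986) accommodate large outlying eigenvalues by placing a root of the test polynomial at each one; Chen (2024) gives a recent account. Karimi & Vavasis (2016) and Diakonikolas & Orecchia (2019) dispense with Chebyshev polynomials, but their rates are too slow for the present purpose. At condition number $\kappa$, their bounds on the squared error contract by about $1-\kappa^{-1/2}$ per iteration, whereas the theorem requires about $1-4\kappa^{-1/2}$.

Here we prove both theorems directly. We keep the classical outline of locating the spectrum and then testing CG against a polynomial, including the roots at the outliers. The simplification is that each half becomes a single explicit construction, with no supporting lemmas.

Both constructions have classical origins. The test vector comes from the dimension count that underlies the min-max principle (Ikebe, Inagaki & Miyamoto 1987; Horn & Johnson 2012, Chapter 4). The polynomial is a rescaled Chebyshev polynomial, written so that no fact about Chebyshev polynomials is needed.

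Section 2 states the theorems and compares the proof with the existing ones. Section 3 comments on its scope. Appendix A contains the complete proofs.

## 2 Convergence of prior-preconditioned CG

### 2.1 Preconditioned system and its iterates

Write $A=X^\top\Omega X$ and $D=\tau\Lambda$. The only property of $A$ we use is that it is positive semidefinite. Prior-preconditioned CG is ordinary CG applied to

$$
\tilde\Phi\tilde\beta=Db,\qquad \tilde\Phi=D\Phi D=I_p+DAD, \tag{2.1}
$$

with its iterates mapped back through $\beta_t=D\tilde\beta_t$. The starting vector $\beta_0$ is arbitrary.

Let $\beta=\Phi^{-1}b$ and $\|v\|_B^2=v^\top Bv$. The error $e_t=D^{-1}(\beta_t-\beta)$ of the preconditioned system satisfies $\|e_t\|_{\tilde\Phi}=\|\beta_t-\beta\|_\Phi$. As in Nishimura & Suchard (2023), the CG iterates are characterized by Krylov optimality: $e_t$ has the least $\tilde\Phi$-norm in $e_0+\operatorname{span}\{\tilde\Phi e_0,\dots,\tilde\Phi^te_0\}$. Thus

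$$
\|e_t\|_{\tilde\Phi}\le\|Q(\tilde\Phi)e_0\|_{\tilde\Phi}
\quad\text{for every real polynomial } Q \text{ with } \deg Q\le t,\ Q(0)=1. \tag{2.2}
$$

### 2.2 Eigenvalue and error bounds

Label the predictors so that $\lambda_1\ge\dots\ge\lambda_p$. Write $\nu_j(B)$ for the $j$-th largest eigenvalue of a symmetric matrix $B$. Write $A_{(-k)}$ for $A$ with its first $k$ rows and columns deleted, so that $A_{(-0)}=A$.

**Theorem 2.1.** *For all integers $k,\ell\ge0$ with $k+\ell<p$,*

$$
1\le\nu_{k+\ell+1}(\tilde\Phi)
\le1+\tau^2\lambda_{k+1}^2\,\nu_{\ell+1}\big(A_{(-k)}\big)
\le1+\tau^2\lambda_{k+1}^2\,\nu_{\ell+1}(A). \tag{2.3}
$$

**Theorem 2.2.** *For all integers $0\le m<p$ and $m'\ge0$,*

$$
\|\beta_{m+m'}-\beta\|_\Phi
\le2\left(\frac{\tilde\kappa_m^{1/2}-1}{\tilde\kappa_m^{1/2}+1}\right)^{m'}\|\beta_0-\beta\|_\Phi, \tag{2.4}
$$

*where*

$$
\tilde\kappa_m=1+\min_{k+\ell=m}\tau^2\lambda_{k+1}^2\,\nu_{\ell+1}\big(A_{(-k)}\big).
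$$

We use the convention $0^0=1$ throughout. Both theorems are proved in Appendix A.

For a concrete case, suppose that $\tau^2\lambda_{m+1}^2\nu_1(A)\le8$. Then $\tilde\kappa_m\le9$, and the relative error after $m+m'$ iterations is at most $2^{1-m'}$, however large $\lambda_1,\dots,\lambda_m$ may be.

### 2.3 Relation to original statements

Theorem 2.2 is Theorem 2.6 of Nishimura & Suchard (2023). The condition $m<p$ only ensures that $\tilde\kappa_m$ is defined. From iteration $p$ onward the error is zero, by (2.2) with $Q(x)=\prod_j\big(1-x/\nu_j(\tilde\Phi)\big)$.

Theorem 2.1 is their Theorem 2.5 with one index corrected. In the arXiv text, the middle inequality reads

$$
\nu_{k+\ell}(\tilde\Phi)\le1+\tau^2\lambda_k^2\,\nu_{\ell+1}\big(A_{(-k)}\big)\qquad(k\ge1,\ \ell\ge0).
$$

This fails as printed. For $\tau=1$, $\lambda=(2,1)$, $A=\operatorname{diag}(2,1)$, $k=1$, and $\ell=0$, it asserts $9\le5$. The submatrix should be $A_{(-(k-1))}$, which gives (2.3) after a shift of $k$. The corrected form is what their proof establishes and what their error bound uses.

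The other assertions of their Theorem 2.5 follow from (2.3) unchanged. In particular, $\nu_{k+\ell}(\tilde\Phi)\le1+\tau^2\lambda_k^2\,\nu_{\ell+1}(A)$ whenever $k\ge1$, $\ell\ge0$, and $k+\ell\le p$.

### 2.4 Comparison with existing proofs

The original proof of the eigenvalue bound deletes $k$ coordinates by Poincaré's separation theorem. It removes the remaining scales by Ostrowski's theorem, and then applies separation a second time. The shortest alternative we know in the literature is the singular value inequality $\sigma_{i+j-1}(BC)\le\sigma_i(B)\sigma_j(C)$ (Horn & Johnson 1991, Theorem 3.3.16). Applied to $B=\Omega^{1/2}X$ and $C=D$, however, it gives only the outer bound in (2.3). Reaching the submatrix that defines $\tilde\kappa_m$ still takes an interlacing step.

Each of these imported theorems needs a min-max argument of its own. We instead impose all $k+\ell$ constraints on one vector at once, after which the bound is the single line (A.4).

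For the error bound, the usual route is to show that the Chebyshev function $T_{m'}$ is a polynomial and bound it on $[-1,1]$ by the cosine formula. One then transports it to $[1,\kappa]$, derives a second formula valid outside the interval, and simplifies $y+\sqrt{y^2-1}$ at $y=(\kappa+1)/(\kappa-1)$. The case $\kappa=1$, which occurs here whenever $m\ge\operatorname{rank}X$, must be handled separately.

Identity (A.1) replaces these steps. Its value at zero displays $\sqrt\kappa+1$, and its size on $[1,\kappa]$ follows from $(\kappa-x)+(x-1)=\kappa-1$. There is no recurrence, trigonometry, change of variable, or special case. The identity is the classical closed form of $T_{2m'}(y)$ at $y=\sqrt{(\kappa-x)/(\kappa-1)}$ with denominators cleared, although the proof does not use this fact.

## 3 Discussion

We have reduced the convergence theory of prior-preconditioning to one vector and one polynomial, without loss in the rate, the constant, or the dependence on $A_{(-k)}$.

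The proof also shows how little depends on the form of the prior. Let $M$ be any positive definite prior precision, and let $\kappa\ge1$. Suppose that $u^\top Au\le(\kappa-1)\,u^\top Mu$ for all $u$ satisfying some $m<p$ homogeneous linear equations. The dimension count of Appendix A then gives $\nu_{m+1}(I_p+M^{-1/2}AM^{-1/2})\le\kappa$, and the same polynomial gives (2.4) with $\kappa$ in place of $\tilde\kappa_m$. In sparse regression, $k$ of the equations remove the weakly shrunk coefficients, and the other $\ell$ remove the remaining directions best informed by the data.

Like the original theorem, these statements assume exact arithmetic. Rounding errors can increase the number of iterations spent on large outlying eigenvalues (Gergelits & Strakoš 2014).

## Appendix A Proofs

We take the error bound first. The proof of Theorem 2.1, which follows it, is independent of it.

**Proof of Theorem 2.2.** Put $\kappa=\tilde\kappa_m\ge1$ and $\nu_j=\nu_j(\tilde\Phi)$. By Theorem 2.1, every $\nu_j$ is at least $1$, and at most $m$ of them exceed $\kappa$. Define

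$$
\begin{aligned}
F(x)&=\big(\sqrt{\kappa-x}+\sqrt{1-x}\big)^{2m'}+\big(\sqrt{\kappa-x}-\sqrt{1-x}\big)^{2m'}\\
&=2\sum_{r=0}^{m'}\binom{2m'}{2r}(\kappa-x)^{m'-r}(1-x)^r .
\end{aligned} \tag{A.1}
$$

The odd terms of the two binomial expansions cancel, whichever complex square roots are chosen. Hence $F$ is a real polynomial of degree at most $m'$.

The first line of (A.1) gives $F(0)\ge(\sqrt\kappa+1)^{2m'}$. For $1\le x\le\kappa$, the two bases $\sqrt{\kappa-x}\pm i\sqrt{x-1}$ have squared modulus $\kappa-1$, so $|F(x)|\le2(\kappa-1)^{m'}$.

The polynomial

$$
Q(x)=\frac{F(x)}{F(0)}\prod_{j:\ \nu_j>\kappa}\Big(1-\frac{x}{\nu_j}\Big)
$$

has degree at most $m+m'$ and satisfies $Q(0)=1$. It vanishes at the eigenvalues above $\kappa$. All other eigenvalues lie in $[1,\kappa]$, where each factor of the product lies in $[0,1]$. Therefore

$$
\max_j|Q(\nu_j)|\le\frac{2(\kappa-1)^{m'}}{(\sqrt\kappa+1)^{2m'}}
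=2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{m'}. \tag{A.2}
$$

Let $c_j$ be the coordinates of $e_0$ in an orthonormal eigenbasis of $\tilde\Phi$. By (2.2),

$$
\|e_{m+m'}\|_{\tilde\Phi}^2\le\sum_jQ(\nu_j)^2\,\nu_jc_j^2\le\max_jQ(\nu_j)^2\;\|e_0\|_{\tilde\Phi}^2 .
$$

Together with (A.2), this proves (2.4). $\square$

**Proof of Theorem 2.1.** We show that every real diagonal matrix $E$ with $|E_{jj}|\le d$ for all $j>k$ satisfies

$$
\nu_{k+\ell+1}(EAE)\le d^2\,\nu_{\ell+1}\big(A_{(-k)}\big). \tag{A.3}
$$

Fix orthonormal eigenbases of $EAE$ and $A_{(-k)}$, each ordered by decreasing eigenvalue. For $v\in\mathbb R^p$, let $w$ consist of the last $p-k$ entries of $Ev$. Require that $v_1=\dots=v_k=0$ and that $w$ be orthogonal to the first $\ell$ eigenvectors of $A_{(-k)}$.

These are $k+\ell$ homogeneous linear equations in $v$. They therefore have a solution of unit length in the span of the first $k+\ell+1$ eigenvectors of $EAE$. For this $v$,

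$$
\nu_{k+\ell+1}(EAE)\le v^\top EAEv=w^\top A_{(-k)}w
\le\nu_{\ell+1}\big(A_{(-k)}\big)\|w\|^2
\le d^2\,\nu_{\ell+1}\big(A_{(-k)}\big). \tag{A.4}
$$

The first two inequalities come from expanding $v$ and $w$ in the respective eigenbases. The last uses $\|w\|\le d$ and the positive semidefiniteness of $A_{(-k)}$. This proves (A.3).

The first inequality in (2.3) holds because $\tilde\Phi=I_p+DAD$ and $DAD$ is positive semidefinite. The second is (A.3) with $E=D$ and $d=\tau\lambda_{k+1}$.

For the third, let $E$ have $k$ zeros followed by $p-k$ ones on its diagonal. The ordered eigenvalues of $EAE$ are those of $A_{(-k)}$ followed by $k$ zeros. Applying (A.3) to this $E$, with $d=1$ and with $0$ in place of $k$, gives $\nu_{\ell+1}(A_{(-k)})=\nu_{\ell+1}(EAE)\le\nu_{\ell+1}(A)$. $\square$
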